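# How Much Randomization Does Steady-State Policy Synthesis Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Steady-State Policy Synthesis (SSPS) is in **P** for stochastic policies and **NP-hard** for deterministic ones. We study the range in between. A policy has *resolution* $m$ if all its probabilities are multiples of $1/m$. Given an $n$-state instance whose specifications some deterministic policy meets exactly, we ask how small a resolution an efficient algorithm can achieve while still meeting them exactly.

For deterministic transitions, resolution $O(\log^2 n)$ is achievable in quasi-polynomial time. Resolution $\log^{2-\varepsilon}n$ is not, unless **NP** has quasi-polynomial Las Vegas algorithms. In this setting the same bounds hold for the memory of deterministic controllers.

For ergodic two-action processes with a fully prescribed steady-state distribution, resolution $n^{1-\varepsilon}$ is **NP-hard**. This hardness cannot extend to $Cn\log^2 n$, for some constant $C$, unless **NP** = **coNP**.

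For general labeled specifications of encoding length $\ell$, even resolution $2^{\ell^{1-\varepsilon}}$ is **NP-hard**.

## 1 Introduction

A steady-state specification bounds the fraction of time that an agent spends in a set of states. The SSPS problem [Velasquez, 2019] asks for a policy in a Markov Decision Process (MDP) that induces a recurrent Markov chain and meets such specifications. Velasquez solves it by linear programming and proves that its deterministic variant, D-SSPS, is **NP-hard**.

These two results are far apart. The linear program may return probabilities with polynomially many bits, while the hardness proof allows no randomization at all. One might hope to improve the algorithm so that, whenever a deterministic solution exists, it returns a policy that tosses a few coins per step or a controller with a few memory states. We study how far this improvement can go. Our measure is the resolution of a policy, so a policy that tosses $b$ fair coins per step has resolution $2^b$.

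Our contributions cover three classes of instances. In the table, $\varepsilon>0$ is any constant and a feasible deterministic policy is promised to exist.

| Instances | Hard resolution | Limit of hardness |
|---|---|---|
| Deterministic transitions | $\log^{2-\varepsilon}n$, unless $\mathbf{NP}\subseteq\mathbf{ZPTIME}(n^{\operatorname{polylog}n})$ | $O(\log^2n)$ is achievable in quasi-polynomial time |
| Prescribed distribution, two actions per state | $n^{1-\varepsilon}$ is **NP-hard** | $Cn\log^2n$ is not **NP-hard** unless **NP** = **coNP** |
| General labels, encoding length $\ell$ | $2^{\ell^{1-\varepsilon}}$ is **NP-hard** | $2^{\ell^{O(1)}}$ is achievable by linear programming |

The first lower bound uses the same kind of instance as Velasquez's hardness proof: a digraph with the uniform target distribution. In graph terms, it concerns the problem of finding, in a Hamiltonian digraph, a closed walk that visits all vertices equally often. Under the stated assumption, the least number of visits that a quasi-polynomial algorithm can guarantee is $\log^{2\pm o(1)}n$. None of our lower bounds uses rewards.

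Sections 2 and 3 give background and related work, and Section 4 defines the problem. Sections 5, 6 and 7 treat the three rows of the table. Section 8 discusses what remains open, and Section 9 concludes.

## 2 Preliminaries

**Definition 1** (Labeled MDP (LMDP)). *An LMDP consists of a set $S$ of $n$ states, action sets $A(s)$, transition probabilities $T(s'|s,a)$, rewards $R(s,a)$, and a set $\Phi$ of specifications $(L,[l,u])$ with $L\subseteq S$. All numbers are rationals written in binary.*

A policy $\pi$ assigns a distribution $\pi(\cdot|s)$ on $A(s)$ to each state. It induces the Markov chain $T_\pi(s'|s)=\sum_a\pi(a|s)T(s'|s,a)$.

**Definition 2** (Feasible Policy). *A policy is recurrent if $T_\pi$ is irreducible on $S$, in which case it has a unique steady-state distribution $\Pr^\infty_\pi$. It is feasible if it is recurrent and $\sum_{s\in L}\Pr^\infty_\pi(s)\in[l,u]$ for all $(L,[l,u])\in\Phi$.*

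An LMDP has *deterministic transitions* if $T$ takes values in $\{0,1\}$. It has a *prescribed distribution* if $\Phi$ says exactly that $\Pr^\infty_\pi=\delta$ for a given positive distribution $\delta$. It is *ergodic* if every policy induces an irreducible aperiodic chain.

We reduce from two problems.

**Definition 3** (GROUP-STEINER). *Given a tree with root $\rho$, nonnegative integer edge lengths, and nonempty vertex sets $X_1,\dots,X_k$, find a subtree of least total length that contains $\rho$ and meets every $X_i$.*

**Definition 4** (ONE-IN-THREE). *Given a family of three-element subsets of $\{1,\dots,\nu\}$, decide whether some $\alpha\in\{0,1\}^\nu$ has $\sum_{i\in C}\alpha_i=1$ for every set $C$ in the family.*

ONE-IN-THREE is **NP-complete** [Schaefer, 1978]. We also use the following results.

**Fact 1** [Halperin and Krauthgamer, 2003]. *For every $\varepsilon>0$, no quasi-polynomial algorithm approximates GROUP-STEINER on inputs of size $N$ within $\log^{2-\varepsilon}N$, unless $\mathbf{NP}\subseteq\mathbf{ZPTIME}(n^{\operatorname{polylog}n})$.*

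**Fact 2** ([Chekuri *et al.*, 2026], Corollary 4, using [Chekuri and Pál, 2005]). *A nonnegative monotone submodular function can be maximized over the perfect matchings of a bipartite graph on $2n$ vertices, within a factor $O(\log n)$, in quasi-polynomial time.*

**Fact 3** ([Reis and Rothvoss, 2023], Corollary 9 of the arXiv version). *There is a constant $C_0$ such that every convex body $K\subset\mathbb R^d$ with no integer point admits a nonzero $c\in\mathbb Z^d$ with $\max_Kc\cdot x-\min_Kc\cdot x\le C_0d\log^2(2d)$.*

**Fact 4** [Frank and Tardos, 1987]. *Given $w\in\mathbb Q^N$, one can compute in polynomial time at most $N$ integer vectors, each of $N^{O(1)}$ bits, whose span contains $w$. Every 0/1 vector orthogonal to $w$ is orthogonal to all of them.*

## 3 Related Work

Control toward a prescribed distribution was introduced in [Akshay *et al.*, 2013]. SSPS has been extended to multichain MDPs [Atia *et al.*, 2020] and to temporal logic constraints [Křetínský, 2021]. Deterministic finite-memory controllers are computed by integer programming in [Velasquez *et al.*, 2022]. Hardness of deterministic policies under constraints is shown in [Feinberg, 2000], [Velasquez, 2019] and [Delgrange *et al.*, 2020]. We know of no earlier lower bound for SSPS that survives when the algorithm may use a growing amount of randomization or memory against a deterministic memoryless benchmark.

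Deciding whether a graph has a closed walk with a fixed number of visits per vertex is **NP-hard**; see [Jackson and Wormald, 1990] and [Liu *et al.*, 2024]. These results do not give a growing gap. In a Hamiltonian digraph, a spanning closed walk with *at most* $O(\log n/\log\log n)$ visits per vertex can be found efficiently [An *et al.*, 2010]. Theorem 1 shows that requiring equal numbers of visits makes the problem strictly harder, under the assumption of Fact 1.

Our algorithm repeatedly adds cycle covers, an idea that goes back to [Frieze *et al.*, 1982]. The standard correspondence between perfect matchings and cycles of an exchange digraph, which we use in Theorem 1, also underlies [Chekuri *et al.*, 2026].

Lemma 2 concerns sparse solutions of linear systems over finite fields. Polynomial gaps for that problem were obtained in 2026 through algebraic reductions by OpenAI and by Song; see [Gao, 2026] for an account of the latter, which uses binary codes. We claim no priority for such a gap. We prove the lemma because we need 0/1 witnesses over several odd primes at once. Its substitution step comes from [Parvaresh and Vardy, 2005] and [Guruswami *et al.*, 2009]. The recursion in Theorem 4 follows [Lenstra, 1983] and [Frank and Tardos, 1987].

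## 4 Policy Synthesis at Bounded Resolution

Consider a robot patrolling a corridor of three rooms $s_1,s_2,s_3$. It may move to an adjacent room, and it may wait in either end room. It must spend a third of its time in each room.

No deterministic policy is feasible. However, choosing between the two available moves with a fair coin is feasible. The robot can also dispense with the coin by repeating the walk $s_1s_1s_2s_3s_3s_2$, which takes two memory states. We now formalize these two relaxations of determinism.

**Definition 5** (Resolution). *A policy has resolution $m$ if $m\,\pi(a|s)$ is an integer for all $s$ and $a$.*

**Definition 6** ($g$-SSPS). *Given an LMDP that has a feasible deterministic policy, find a feasible policy of some resolution $m\le g$.*

For $g=1$ this is the feasibility part of D-SSPS.

**Definition 7** (Controller). *In an LMDP with deterministic transitions, a controller with $m$ memory states maps each pair in $S\times\{1,\dots,m\}$ to an action and a next memory state. From its initial pair it eventually repeats a closed walk. It is feasible if this walk visits every state and its visit frequencies satisfy $\Phi$.*

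For a digraph $G$, let $\mathcal M(G)$ be the LMDP with one deterministic action per arc and the uniform distribution prescribed. A *cycle cover* of $G$ is a permutation $\kappa$ of its vertices such that every $(x,\kappa(x))$ is an arc.

**Lemma 1.** *The following are equivalent, and their witnesses can be converted into one another in time polynomial in $n$ and $m$.*

*(a) $\mathcal M(G)$ has a feasible policy of resolution $m$.*

*(b) $G$ has $m$ cycle covers, not necessarily distinct, whose union is connected.*

*(c) $G$ has a closed walk that visits every vertex exactly $m$ times.*

*Moreover, the least such $m$ is the least number of memory states of a feasible controller for $\mathcal M(G)$.*

*Proof.* Statement (a) says that $mT_\pi$ is the adjacency matrix of a strongly connected multigraph on the arcs of $G$ with all in-degrees and out-degrees equal to $m$. For such degrees, weak and strong connectivity coincide. König's theorem on regular bipartite multigraphs gives the equivalence with (b). Euler's theorem gives the equivalence with (c).

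A walk as in (c) is executed by remembering the index of the current visit to the current state. Conversely, one period of a controller with $m$ memory states visits each state at most $m$ times, and feasibility makes these counts equal. □

## 5 Deterministic Transitions

For the lower bound, we build a digraph in which each cycle cover encodes one short walk in a GROUP-STEINER instance. Each group is represented by a cycle, and this cycle stays isolated unless one of the walks visits the group.

**Theorem 1.** *Let $\varepsilon>0$ and assume $\mathbf{NP}\not\subseteq\mathbf{ZPTIME}(n^{\operatorname{polylog}n})$. Given a Hamiltonian digraph $G$ on $n$ vertices, no quasi-polynomial algorithm can always find a feasible policy for $\mathcal M(G)$ of resolution at most $\log^{2-\varepsilon}n$. The same holds for feasible controllers with that many memory states.*

*Proof.* Take a GROUP-STEINER instance of size $N$ with tree distance $d$ and optimum $\mathrm{OPT}$. The case $\mathrm{OPT}=0$ is easy to solve, so assume $\mathrm{OPT}>0$.

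For a budget $B>0$, create a vertex $o=(0,\rho,0)$ and the vertex classes
$$V_i=\{(i,v,t): v\in X_i,\ 1\le t\le3k\},\qquad i=1,\dots,k.$$
The integer $t$ serves as a clock. An auxiliary digraph $H$ on these vertices has an arc from $(i,v,t)$ to $(j,w,t')$ whenever
$$t<t'\quad\text{and}\quad d(v,w)\le(t'-t)B/k. \tag{1}$$
It also has an arc into $o$ from every other vertex. The clock increases along all arcs that do not enter $o$, so every cycle of $H$ contains $o$.

Let $\sigma$ be a permutation that fixes $o$ and acts on each $V_i$ as a single cycle. The digraph $G_B$ has an arc $(x,\sigma(x))$ for each vertex $x$, and an arc $(x,\sigma(y))$ for each arc $(x,y)$ of $H$. It has $n=N^{O(1)}$ vertices.

A permutation $\kappa$ is a cycle cover of $G_B$ exactly when $\tau=\sigma^{-1}\circ\kappa$ sends each vertex to itself or to an out-neighbor in $H$. The nontrivial cycles of such a $\tau$ are disjoint cycles of $H$, so there is at most one. We call it the *trace* of $\kappa$.

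*If $B\ge\mathrm{OPT}$, then $G_B$ is Hamiltonian.* Choose $v_i\in X_i$ in an optimal subtree, and renumber the groups in the order in which a depth-first traversal first meets these vertices. With $v_0=\rho$, we have $\sum_id(v_{i-1},v_i)\le2B$. Put
$$t_0=0,\qquad t_i=t_{i-1}+1+\lfloor k\,d(v_{i-1},v_i)/B\rfloor.$$
Then $t_k\le3k$. By (1), the vertices $x_i=(i,v_i,t_i)$ form a cycle $\tau=(o,x_1,\dots,x_k)$ of $H$.

The cover $\sigma\circ\tau$ moves from $o$ to $\sigma(x_1)$ and follows $\sigma$ through all of $V_1$, ending at $x_1$. It then moves to $\sigma(x_2)$ and continues in the same way, finally returning from $x_k$ to $o$. This is a Hamiltonian cycle.

*Any $m$ cycle covers with connected union give a solution of length at most $3mB$.* Suppose no trace meets $V_i$. Then all $m$ covers agree with $\sigma$ on $V_i$, so $V_i$ is a component of their union, a contradiction. Hence the traces together meet every class.

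By (1), each trace projects to a walk in the tree that starts at $\rho$ and has length at most $3B$. The union of these walks is a subtree that contains $\rho$ and meets every group.

Now suppose the algorithm exists. Run it on $G_B$ for each power of two $B$ up to twice the total edge length. Stop it at its time bound, discard invalid outputs, and return the shortest subtree obtained through Lemma 1. Some $B$ lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$, so the approximation ratio is at most $6\log^{2-\varepsilon}n$. For large $N$ this is below $\log^{2-\varepsilon/2}N$, contradicting Fact 1. □

The exponent 2 cannot be increased.

**Theorem 2.** *If $\mathcal M(G)$ has a feasible policy of resolution $m^*$, then one of resolution $O(m^*\log^2n)$ can be found in quasi-polynomial time.*

*Proof.* Assume $n\ge2$. We maintain a list of cycle covers, initially empty. Suppose its union has $r\ge2$ components, counting isolated vertices.

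For a set $F$ of arcs, let $f(F)$ be the number of components that some arc of $F$ leaves. This is a coverage function, so it is monotone and submodular. By Lemma 1, some $m^*$ covers have a strongly connected union, and one of them therefore has $f\ge r/m^*$.

Cycle covers are the perfect matchings of the bipartite graph with a tail copy and a head copy of each vertex. Fact 2 thus gives a cover with $f\ge r/(\beta m^*)$, where $\beta=O(\log n)$. Add it to the list. Every component that it leaves merges with another, so the number of components falls by at least $r/(2\beta m^*)$.

After $O(\beta m^*\log n)$ rounds, and never more than $n-1$, the union is connected. Lemma 1 gives the policy. □

**Corollary 1.** *For LMDPs with deterministic transitions and arbitrary specifications, $O(\log^2n)$-SSPS is solvable in quasi-polynomial time. Under the same promise, a feasible controller with $O(\log^2n)$ memory states can be found in the same time.*

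*Proof.* A feasible deterministic policy is a Hamiltonian cycle of the transition digraph $G$. Hence the uniform distribution satisfies $\Phi$. Apply Theorem 2 to $G$ with $m^*=1$, and then Lemma 1. □

Fact 2 is the only superpolynomial step. Any polynomial-time algorithm with the same ratio makes both results polynomial; see Corollary 12 of the recent preprint [arXiv:2612.31745].

## 6 Prescribed Distributions

With stochastic transitions the hard resolution becomes almost linear, even when recurrence is automatic. We first produce linear systems over finite fields that have no sparse solution. We then combine several primes to exclude all small denominators, and finally embed the result in an MDP.

**Lemma 2.** *Fix an integer $r\ge1$. Given a ONE-IN-THREE instance, an integer $h$, and a prime $q$ with $2\nu(r+2)h<q\le h^2$, one can construct in time polynomial in $\nu$ and $q$ a linear system over $\mathbb F_q$ with $N_q=(\nu+1)^2q^{r+3}$ unknowns such that:*

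*(i) if the instance is satisfiable, the system has a 0/1 solution with at most $\omega_q=(\nu+1)^2q$ ones;*

*(ii) if the system has a solution with fewer than $h^r$ nonzero entries, the instance is satisfiable.*

*Proof.* Construct a field $\mathbb K=\mathbb F_q(\theta)$ of degree $\nu+1$, which takes deterministic time polynomial in $\nu$ and $q$ [Shoup, 1990]. Lagrange interpolation gives elements $\gamma_p\in\mathbb K$ such that
$$F(\theta)=\sum_{p\in\mathbb F_q}\gamma_pF(p)\qquad\text{for all }F\in\mathbb F_q[X]\text{ of degree less than }q. \tag{2}$$

Let $D=r+2$ and $J=\{0,\dots,2h-1\}^D$. For $j\in J$ and $w\in\mathbb F_q^D$, write $e(j)=\sum_{l=0}^{D-1}j_lh^l$ and $w^j=\prod_lw_l^{j_l}$, with $0^0=1$.

The unknowns are $x^{ik}(p,w)$ for $0\le i,k\le\nu$, $p\in\mathbb F_q$ and $w\in\mathbb F_q^D$. Define
$$U^{ik}(j)=\sum_{p,w}\gamma_p\,x^{ik}(p,w)\,w^j.$$
For $0\le t<h^D$, let $u^{ik}_t$ be the value of $U^{ik}$ at the base-$h$ digit vector of $t$. We impose the following for all $i,k$, all sets $C$ of the instance, and all $0\le t<h^r$:
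$$
\begin{aligned}
&\text{(E1)}\quad U^{ik}(j)=U^{ik}(j')\quad\text{for all } j,j'\in J\text{ with }e(j)=e(j'),\\
&\text{(E2)}\quad u^{ik}_{qt}=(u^{ik}_t)^q,\\
&\text{(E3)}\quad u^{i0}_{t+1}=\textstyle\sum_{k=0}^\nu\theta^ku^{ik}_t,\\
&\text{(E4)}\quad u^{i0}_t=u^{0i}_t=u^{ii}_t,\\
&\text{(E5)}\quad \textstyle\sum_{i\in C}u^{0i}_t=u^{00}_t,\\
&\text{(E6)}\quad u^{00}_0=1.
\end{aligned}
$$
The indices are in range because $q\le h^2$. The $q$-th power map is $\mathbb F_q$-linear, so each condition amounts to $\nu+1$ linear equations over $\mathbb F_q$.

(i) Let $\alpha$ be a satisfying assignment. Put $\alpha_0=1$ and $z=\sum_{k=0}^\nu\alpha_k\theta^k$. For $0\le l<D$, choose $f_l\in\mathbb F_q[X]$ of degree at most $\nu$ with $f_l(\theta)=z^{h^l}$.

Set $x^{ik}(p,w)=\alpha_i\alpha_k$ when $w=(f_0(p),\dots,f_{D-1}(p))$, and set all other unknowns to zero. There are at most $\omega_q$ ones. For $j\in J$, the polynomial $\prod_lf_l^{j_l}$ has degree less than $q$. Hence (2) gives
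$$U^{ik}(j)=\alpha_i\alpha_kz^{e(j)},$$
and (E1)–(E6) follow by substitution.

(ii) We proceed in three steps.

*The sequences satisfy a short recurrence.* Fewer than $h^r$ vectors $w$ occur in nonzero entries of the solution. By counting coefficients, some nonzero $P\in\mathbb F_q[Y_0,\dots,Y_{r-1}]$, of degree less than $h$ in each variable, vanishes on the first $r$ coordinates of all of them. Put
$$Q(Z)=P(Z,Z^h,\dots,Z^{h^{r-1}})=\sum_lQ_lZ^l.$$
Distinct monomials of $P$ give distinct powers of $Z$. So $Q$ is nonzero, and its degree $d$ is less than $h^r$.

Let $t+d<h^D$, and let $j$ be the digit vector of $t$. All exponent vectors of $P(Y)Y^j$ lie in $J$, so (E1) gives
$$\sum_lQ_lu^{ik}_{t+l}=\sum_{p,w}\gamma_p\,x^{ik}(p,w)P(w)w^j=0. \tag{3}$$
Extend each $u^{ik}$ to an infinite sequence by the recurrence (3).

Each side of (E2)–(E5), viewed as a sequence in $t$, satisfies this same recurrence. For (E3)–(E5) this follows from linearity. For the left side of (E2), it holds because $Q(Z^q)=Q(Z)^q$ is a multiple of $Q$. For the right side, raise (3) to the $q$-th power. The sides agree for $t<d$, so (E2)–(E5) hold for all $t\ge0$.

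*The sequences are power sums.* Choose a power $q^*\ge d$ of $q$ such that $\mathbb F_{q^*}$ contains $\mathbb K$ and all roots of $Q$. Iterating (E2) gives
$$u^{ik}_{q^*t}=(u^{ik}_t)^{q^*}=u^{ik}_t.$$
Let $\tilde Q=\prod_z(Z-z)$, where $z$ ranges over the distinct roots of $Q$. Then $Q$ divides $\tilde Q(Z)^{q^*}=\tilde Q(Z^{q^*})$. Hence the sequence $t\mapsto u^{ik}_{q^*t}$, which is $u^{ik}$ itself, satisfies the recurrence of $\tilde Q$. Since $\tilde Q$ has simple roots,
$$u^{ik}_t=\sum_z\lambda^{ik}_zz^t$$
for suitable coefficients. Geometric sequences with distinct ratios are linearly independent, and $z\mapsto z^q$ is injective. So (E2) gives $(\lambda_z^{ik})^q=\lambda_z^{ik}$, which means $\lambda^{ik}_z\in\mathbb F_q$.

*One root encodes a satisfying assignment.* By (E6), some root $z$ has $\lambda_z^{00}\ne0$. Put $\alpha_k=\lambda_z^{0k}/\lambda_z^{00}\in\mathbb F_q$, and compare coefficients of $z^t$ in the remaining conditions.

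Condition (E3) with $i=0$ gives $z=\sum_k\alpha_k\theta^k$. For general $i$, it then gives $\lambda_z^{ik}=\lambda_z^{i0}\alpha_k$, because $1,\theta,\dots,\theta^\nu$ are independent over $\mathbb F_q$. Taking $k=i$ and using (E4), we get $\alpha_i=\alpha_i^2$, so $\alpha_i\in\{0,1\}$. Finally, (E5) gives $\sum_{i\in C}\alpha_i\equiv1\pmod q$. Since $q>3$, this is an equality of integers. □

**Lemma 3.** *For every $\varepsilon\in(0,1)$, a ONE-IN-THREE instance can be transformed in polynomial time into an integer system $Wy=c$ with $n$ unknowns, fewer than $n$ equations, and entries of absolute value at most $n^2$, such that:*

*(i) if the instance is satisfiable, the system has a 0/1 solution;*

*(ii) otherwise, for every $m\le n^{1-\varepsilon}$, it has no nonnegative solution in $\frac1m\mathbb Z^n$.*

*Proof.* Fix $r$ with $(r-3)/(r+5)\ge1-\varepsilon$. By adding unused variables, assume that $\nu$ is large in terms of $r$. Let $h=(\nu+1)^{r+5}$ and $q_0=2\nu(r+2)h$.

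By Bertrand's postulate, we can choose $r$ distinct primes in $(q_0,2^rq_0]$. Each satisfies $q\le\omega_q\le h^2$ and $N_q=O(h^{r+4})$.

For each chosen prime, take the system of Lemma 2 on a fresh vector $x$ of unknowns. Discard redundant equations, so that at most $N_q+1$ remain. Write each as $H_ix\equiv\eta_i\pmod q$ with entries in $\{0,\dots,q-1\}$, and replace it by the integer equation
$$H_ix-\eta_i=q\sum_{l=0}^{\lfloor\log_2N_q\rfloor}2^l\xi_{il}. \tag{4}$$
For each prime, also add
$$\mathbf 1\cdot x+\sum_{l=1}^{\omega_q}\zeta_l=\omega_q. \tag{5}$$
All $\xi_{il}$ and $\zeta_l$ are new unknowns. Let $Wy=c$ be the union of these systems. Every equation has unknowns of its own besides $x$, so there are fewer equations than unknowns. The entries are at most $\max_q qN_q\le n^2$ in absolute value. Moreover, $n=O(h^{r+4}\log h)$, so $n\le h^{r+5}$.

(i) Use the 0/1 solutions from Lemma 2. Each quotient $(H_ix-\eta_i)/q$ is an integer in $[0,N_q]$, so its binary digits solve (4). Equation (5) has a 0/1 solution because $\mathbf 1\cdot x\le\omega_q$.

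(ii) Suppose there is a nonnegative solution in $\frac1m\mathbb Z^n$ with $m\le n^{1-\varepsilon}\le h^{r-3}$. The product of the primes exceeds $h^r$, so one of them, $q$, does not divide $m$.

For this prime, $mx$ is a nonnegative integer vector. By (5), it has at most $m\omega_q<h^r$ nonzero entries. By (4), $H_i(mx)\equiv m\eta_i\pmod q$. Multiplying by the inverse of $m$ in $\mathbb F_q$ gives a solution as in Lemma 2(ii). Hence the instance is satisfiable. □

**Theorem 3.** *For every $\varepsilon\in(0,1)$, it is **NP-hard** to distinguish LMDPs that have a feasible deterministic policy from those with no feasible policy of any resolution $m\le n^{1-\varepsilon}$. This holds with two actions per state, the uniform distribution prescribed, and all transition probabilities in $[\frac1{2n},\frac3{2n}]$.*

*Proof.* Take the system of Lemma 3. Append the negative of the sum of its equations, and then zero equations until $W$ is square. The solutions are unchanged. Now $c$ and every column of $W$ sum to zero, and all entries have absolute value at most $n^3$.

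On states $1,\dots,n$ with actions $a\in\{0,1\}$, define
$$T(i|j,a)=\frac1n+\frac{aW_{ij}-c_i/n}{4n^4}.$$
These numbers sum to one over $i$ and lie in the stated interval, so the LMDP is ergodic. Writing $y_j=\pi(1|j)$, we have
$$\sum_jT_\pi(i|j)=1+\frac{(Wy-c)_i}{4n^4}.$$
The steady-state distribution is therefore uniform exactly when $Wy=c$. The policy has resolution $m$ exactly when $y\in\frac1m\mathbb Z^n$. Lemma 3 completes the proof. □

In particular, $n^{1-\varepsilon}$-SSPS is **NP-hard** on these instances. We next show that **NP**-hardness cannot reach much further.

**Theorem 4.** *There is a constant $C$ with the following property. Consider an LMDP with a prescribed distribution and $N$ state-action pairs, and let $m\ge CN\log^2(2N)$ be an integer. If no feasible policy has resolution $m$, then there is a polynomial-size certificate, checkable in polynomial time, that no deterministic policy is feasible.*

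*Proof.* Let $P_0\subseteq[0,1]^N$ be the polytope of policies that satisfy
$$\sum_{s,a}\delta(s)\pi(a|s)T(s'|s,a)=\delta(s')\qquad\text{for all }s'\in S.$$
The feasible policies are exactly the recurrent members of $P_0$.

Call a rational polytope $P\subseteq P_0$ *dead* if it is empty, or its affine hull has no integer point, or the policies in its relative interior are not recurrent. These policies all have the same support, which contains the support of every member of $P$. So a dead polytope contains no feasible deterministic policy. Being dead can be tested in polynomial time by linear programming, Hermite normal form, and graph search.

Starting from $P_0$, we add equations that preserve all integer points until the polytope is dead. Suppose the current polytope $P$ is not dead and has dimension $d$. Compute an affine bijection $\varphi$ from $\mathbb R^d$ to the affine hull of $P$ that maps $\mathbb Z^d$ onto the integer points of that hull. Put $K=\varphi^{-1}(P)$.

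A point of $\frac1m\mathbb Z^d$ in the interior of $K$ would map to a feasible policy of resolution $m$. So there is no such point, and in particular $d\ge1$.

Shrink $K$ by a factor of two about an interior point, scale the result by $m$, and apply Fact 3. With $C=3C_0$, we obtain a nonzero $c\in\mathbb Z^d$ such that
$$\max_Kc\cdot x-\min_Kc\cdot x<1. \tag{6}$$
A full-dimensional rational polytope contains a ball whose radius is inverse exponential in a polynomial of its description length. Hence $c$ has polynomially many bits.

By (6), every integer point of $K$ satisfies $c\cdot x=\lceil\min_Kc\cdot x\rceil$. Through $\varphi$, this becomes a rational equation $w\cdot(\pi,1)=0$. It holds at all integer points of $P$, which are 0/1 vectors, but not on all of $P$.

Apply Fact 4 to $w$. Each resulting vector $v$ gives an equation $v\cdot(\pi,1)=0$ that holds at all integer points of $P$. Since $w$ lies in the span of these vectors, one of the equations fails somewhere on $P$. Add the first such equation, which lowers the dimension of $P$ or empties it.

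After at most $N+1$ steps the polytope is dead. Each added equation has $N^{O(1)}$ bits, so description lengths stay polynomial throughout. The certificate is the list of vectors $c$. The verifier repeats the construction, checks $c\ne0$ and (6) at each step, and checks that the last polytope is dead. These checks are sound for any input. □

**Corollary 2.** *For prescribed distributions, $\lceil CN\log^2(2N)\rceil$-SSPS is not **NP-hard**, even under polynomial-time Turing reductions, unless **NP** = **coNP**.*

*Proof.* Simulate such a reduction from SAT nondeterministically. For each new query, guess and verify either a policy of the required resolution or a certificate from Theorem 4. In the second case the promise fails, so any answer is permitted. Some branch passes all checks, and every such branch decides SAT correctly. Thus SAT is in **coNP**. □

With two actions per state we have $N=2n$, so the exponent in Theorem 3 is optimal unless **NP** = **coNP**.

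## 7 General Specifications

Theorem 4 relies on the constraints being linear in the policy. With general labels this fails, and a small gadget forces exponential resolution.

**Theorem 5.** *For every $\varepsilon\in(0,1)$, it is **NP-hard** to distinguish LMDPs of encoding length $\ell$ that have a feasible deterministic policy from those with no feasible policy of resolution at most $2^{\ell^{1-\varepsilon}}$. This holds when each state has at most two actions and every policy is recurrent.*

*Proof.* Take a ONE-IN-THREE instance and an integer $b\ge1$, and let $\tau=1/(4^b+1)$. The states are $o$, $o'$, and $s_i,t_i,u_i,v_i$ for $1\le i\le\nu$. The transitions are as follows.

| State | Action | Successors and probabilities |
|---|---|---|
| $o$ | unique | each $s_i$ with $1/\nu$ |
| $s_i$ | 1 | $t_i$ with $1-\tau$, $u_i$ with $\tau$ |
| $s_i$ | 0 | $t_i$ with $\tau$, $u_i$ with $1-\tau$ |
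| $t_i$ | 1 | $v_i$ with $1-2\tau$, $o'$ with $2\tau$ |
| $t_i$ | 0 | $o'$ with $1$ |
| $u_i$ | unique | $v_i$ with $1-\tau$, $o'$ with $\tau$ |
| $v_i$, $o'$ | unique | $o$ with $1$ |

Every policy is recurrent and returns to $o$ after exactly four steps. Put $y_i=\pi(1|s_i)$, $y_i'=\pi(1|t_i)$ and $\mu_i=(1-\tau)y_i+\tau(1-y_i)$. Then
$$4\nu\Pr\nolimits^\infty_\pi(t_i)=\mu_i,\qquad4\nu\Pr\nolimits^\infty_\pi(v_i)=(1-\tau)^2+(1-2\tau)\bigl(y'_i\mu_i-(1-\tau)y_i\bigr).$$
Require frequency $(1+\tau)/(4\nu)$ for each label $\{t_i:i\in C\}$, and frequency $(1-\tau)^2/(4\nu)$ for each label $\{v_i\}$. These specifications are equivalent to
$$\sum_{i\in C}y_i=1\ \text{ for all }C,\qquad y'_i\mu_i=(1-\tau)y_i\ \text{ for all }i. \tag{7}$$

($\Longrightarrow$) A satisfying assignment $\alpha$ gives the deterministic solution $y=y'=\alpha$.

($\Longleftarrow$) Suppose a policy of resolution $m\le2^b$ satisfies (7). If $0<y_i<1$, then $0<y_i'<1$ and
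$$\frac{y'_i}{1-y'_i}=4^b\,\frac{y_i}{1-y_i}.$$
Both fractions lie in $[1/(m-1),m-1]$, so $4^b\le(m-1)^2$, a contradiction. Hence $y$ is a 0/1 vector, and by (7) it is a satisfying assignment.

For $\nu\ge2$, the encoding length satisfies $\ell\le b\nu^k$ for an absolute constant $k$. Choosing $b=\nu^{\lceil k/\varepsilon\rceil}$ gives $\ell^{1-\varepsilon}\le b$. □

Conversely, resolution $2^{\ell^{O(1)}}$ is achievable in polynomial time. Take the polytope of stationary state-action frequencies that satisfy $\Phi$, as in [Velasquez, 2019], and compute a rational point in its relative interior. This point has maximal support, so its policy is feasible whenever any policy is. Its probabilities have polynomially many bits.

## 8 Discussion

Our results concern specifications that must be met exactly, and we make no claim about a fixed tolerance. Three other limits of the results lead to open questions.

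First, Theorem 4 is a barrier to **NP**-hardness and does not supply an algorithm. We do not know whether polynomial resolution can be achieved efficiently for prescribed distributions.

Second, Theorem 3 uses a denominator common to all states, as arises with coin tosses or fixed-point arithmetic. Its proof does not cover policies with a different small denominator at each state.

Third, our memory bounds are for deterministic transitions. With stochastic transitions a controller can draw randomness from its environment, and Lemma 1 no longer applies.

## 9 Conclusion

Under standard complexity assumptions, the hardness of deterministic steady-state synthesis survives limited randomization. For deterministic transitions, the threshold for quasi-polynomial algorithms is $(2\pm o(1))\log_2\log_2n$ coin tosses per step. For two-action MDPs with a prescribed distribution, **NP**-hardness ends at $(1\pm o(1))\log_2n$ tosses. For general labels, the polynomial number of tosses permitted by linear programming precision cannot be reduced to $\ell^{1-\varepsilon}$.
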